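# On Finding Succinct Explanations for Graph-Based Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work showed that one abductive explanation (AXp) of a decision graph can be computed in polynomial time. Such an explanation is subset-minimal, yet it may list half of the features when two would do. This paper determines how succinct an explanation can be found efficiently when a small one exists. For every read-once decision graph of size $N$, a randomized polynomial-time algorithm returns an AXp of size $f(k)(\log N)^{O(\log k)}$, where $k$ is the size of a smallest AXp. No variable order is needed, and the algorithm applies to hitting any set family represented in decomposable negation normal form. With time $f(k)N^{O(b)}$, the exponent drops to $O(\log k/\log b)$. Furthermore, the paper proves that this whole trade-off is optimal under the randomized Exponential Time Hypothesis, already for ordered binary decision diagrams. Finally, it shows that no polylogarithmic guarantee is possible once features may be tested repeatedly.

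## 1 Introduction

Formal approaches to explainability justify a prediction with a set of feature values that entails it. A subset-minimal set of this kind is called a PI-explanation, or abductive explanation (AXp) (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). Huang et al. (2021) introduced explanation graphs and used them to compute one AXp in polynomial time for decision trees (DTs), ordered binary and multi-valued decision diagrams (OBDDs, OMDDs), and general decision graphs (DGs).

The same authors take succinctness of explanations as their measure of interpretability, and they list the lack of control over size among the drawbacks of AXps. Their algorithms leave this drawback in place. Exact minimization is NP-hard for DTs (Barceló et al. 2020), and for OBDDs it is W[2]-hard in the size $k$ of the explanation (Ordyniak et al. 2024). The remaining question is whether a prediction that has a short explanation can be given a reasonably short one, without searching through all sets of $k$ features.

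For DTs the answer is known. An AXp is a minimal hitting set of the contrastive explanations, and a tree has few of those (Huang et al. 2021). So the greedy algorithm finds an AXp of size $O(k\log N)$ in a tree of size $N$. A graph can have exponentially many contrastive explanations, and then this argument gives nothing.

This paper answers the question for graphs. First, it gives a randomized polynomial-time algorithm that returns an AXp of size
$$2^{O(k\log^2k)}\,(\log N)^{O(\log k)}$$
for every read-once DG, and hence for every DG over boolean features. The algorithm only needs a circuit in decomposable negation normal form (DNNF) for the points with a different prediction. For OBDDs and OMDDs the first factor improves to $2^{O(\log^3k)}$.

Second, the paper shows that the exponent $\log k$ is unavoidable, and determines how it falls when more time is allowed. Third, it shows that the read-once condition cannot be dropped. The table gives the resulting picture for fixed $k$ and time $O(N^b)$. Here $b$ exceeds an absolute constant, $k$ exceeds a fixed power of $b$, and lower bounds assume the randomized Exponential Time Hypothesis.

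| Classifier | Achievable AXp size | Source |
|---|---|---|
| DT | $O(\log N)$ | greedy |
| OBDD, OMDD, read-once DG, DNNF | $(\log N)^{\Theta(\log k/\log b)}$ | Propositions 7 and 9 |
| DG with repeated tests | at least $N^{\varepsilon(b)}$ | Proposition 10 |

Section 2 fixes notation. Section 3 brings all read-once classifiers into one balanced form. Section 4 presents the algorithm, and Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

**Classification problems.** There are features $\mathcal F=\{1,\dots,m\}$, each with its own domain, and a non-constant classification function $\kappa$. We explain a fixed point $\mathbf v$ with prediction $c=\kappa(\mathbf v)$. The input size is $N\ge m$. Logarithms are to base 2, except for $\ln$.

**Explanations.** A set $X\subseteq\mathcal F$ is a *weak AXp* if $\kappa(\mathbf x)=c$ for every $\mathbf x$ that agrees with $\mathbf v$ on $X$. An *AXp* is a subset-minimal weak AXp, and $\mathrm{opt}$ denotes the size of a smallest one. A *contrastive explanation* (CXp) is a minimal set whose complement is not a weak AXp.

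**Decision graphs and circuits.** We use the DGs of Huang et al. (2021). A DG is a rooted acyclic graph whose terminals carry classes. Every other node tests a feature $i$. Its outgoing edges carry literals $x_i\in E$, which partition the values of feature $i$ that can reach the node. Every path must be consistent.

A DG is *read-once* if no path tests a feature twice. It is *ordered* if the features increase along every path, as in OBDDs and OMDDs. Every DG over boolean features becomes read-once when nodes with a single outgoing edge are bypassed, because a second proper test would create an inconsistent path.

A *DNNF* is an and/or circuit over satisfiable literals and constants in which the inputs of each conjunction mention disjoint sets of features (Darwiche 2001). We call a prediction *decomposable* if it is given together with a DNNF for $\{\mathbf x:\kappa(\mathbf x)\ne c\}$.

A read-once DG yields such a DNNF of linear size. Each node becomes the disjunction, over its outgoing edges, of the edge's literal conjoined with the child. Terminals of class $c$ become false, and the others become true. Predictions of sentential decision diagrams (Darwiche 2011) are also decomposable, as are negative predictions of arbitrary DNNF classifiers.

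**Example 1.** Take $m=2q+2$ boolean features. If $x_1=0$, let $\kappa(\mathbf x)=x_2$. Otherwise let $\kappa(\mathbf x)=1$ iff at least $q$ of the last $2q$ features equal 1. This function has an OBDD with $O(q^2)$ nodes. For $\mathbf v=\mathbf 0$ there are $1+\binom{2q}{q}$ CXps, and $\{1,2\}$ is an AXp. Deleting redundant features in the order $1,\dots,m$ gives an AXp of size $q+2$.

**Complexity assumption.** The randomized Exponential Time Hypothesis (rETH) states that, for some $\varepsilon>0$, 3SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{\varepsilon n})$. The sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the textbook reduction to Subset Sum give the consequence that we use:

> There is $\gamma\in(0,1)$ such that Subset Sum on $n$ integers of $O(n)$ bits has no bounded-error algorithm running in time $O(2^{\gamma n})$.

## 3 Explanation Circuits

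An explanation graph records only whether each literal agrees with $\mathbf v$. We apply the same abstraction to circuits. The result is dual to the complete reasons of Darwiche and Ji (2022).

For families of sets, write $\mathcal A\otimes\mathcal B=\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$. A set $X$ *blocks* a family if it meets every member. Thus $X$ blocks $\mathcal A\cup\mathcal B$ iff it blocks both families, and $X$ blocks $\mathcal A\otimes\mathcal B$ iff it blocks at least one.

**Definition 1 (Explanation Circuit (XpC)).** An XpC is a circuit with one output, in which each gate $g$ has a *scope* $V_g\subseteq\mathcal F$ and a family $[g]$ of subsets of $V_g$.

1. A leaf has family $\{\{i\}\}$ and scope $\{i\}$, or it has family $\emptyset$ or $\{\emptyset\}$ and empty scope.
2. An internal gate has two inputs $g',g''$, whose scopes lie in $V_g$. It is either a union, with $[g]=[g']\cup[g'']$, or a product, with $[g]=[g']\otimes[g'']$ and $V_{g'}\cap V_{g''}=\emptyset$.

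The XpC is *ordered* if every internal gate has a scope of the form $\{i,\dots,m\}$.

**Proposition 1.** *For a decomposable prediction, one can build an XpC of linear size whose output is blocked exactly by the weak AXps. For an ordered DG, the XpC is ordered.*

*Proof.* Make all gates of the DNNF binary. Turn disjunctions into unions and conjunctions into products. Replace false by $\emptyset$. Replace true, and each literal satisfied by $\mathbf v$, by $\{\emptyset\}$. Replace every other literal on feature $i$ by $\{\{i\}\}$. Let the scope of an internal gate be the union of the scopes of its inputs. For an ordered DG, instead give scope $\{i,\dots,m\}$ to the internal gates built for a node that tests $i$.

A *derivation* starts at a gate and follows one input of each disjunction and both inputs of each conjunction. It collects literals on distinct features, and the DNNF is the disjunction of the terms derived from its output. Such a term can be satisfied while $X$ is fixed iff $X$ avoids the features whose literals $\mathbf v$ falsifies. These sets of features form the family of the output. ∎

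**Balancing.** Derivations can be deep. The next result removes this difficulty by the depth reduction of Valiant et al. (1983), in the scope-preserving form of Raz and Yehudayoff (2008). From here to the end of Section 4, $N$ bounds the number of gates, arcs and features of the XpC.

**Proposition 2.** *From an XpC one can compute in polynomial time a set of symbols that includes all gates. Each symbol $s$ has a scope $V_s$ and a family $[s]$ of subsets of $V_s$, and the following hold.*

1. *Whether a given set blocks $[s]$ can be decided in polynomial time.*
2. *If $|V_s|\ge2$, then $s$ has at most $N^2$ rules. A rule is a list of at most five symbols whose scopes are disjoint subsets of $V_s$, each of size at most $|V_s|/2$. The family $[s]$ is the union, over these rules, of the products of their families.*
3. *If the XpC is ordered, then every scope is an interval.*

*Proof.* Consider an arc from a gate $u$ to an input $u'$. Its *side* is the other input of $u$ if $u$ is a product, and a leaf $\{\emptyset\}$ if $u$ is a union.

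Besides the gates, we take a symbol $g/h$ for all internal gates $g,h$ joined by a possibly empty path from $g$ down to $h$. Its scope is $V_g\setminus V_h$. Its family is the union, over all such paths, of the product of the sides along the path. Item 3 is immediate. Blocking of gates is evaluated bottom-up, and $X$ blocks $[g/h]$ iff every path from $g$ to $h$ has a blocked side. This gives item 1.

Let $(u,u')$ be an arc with side $u''$, where $u$ is reachable from $g$. Then
$$[g/u]\otimes[u'']\otimes[u']\subseteq[g].\tag{1}$$
If moreover $h$ is reachable from $u'$, then
$$[g/u]\otimes[u'']\otimes[u'/h]\subseteq[g/h].\tag{2}$$
In both cases, the three scopes on the left are disjoint subsets of the scope on the right.

For a gate $g$ with $|V_g|=n\ge2$, the rules are the triples (1) whose scopes all have size at most $n/2$. To see that they cover $[g]$, take a derivation of a member of $[g]$. Walk down it for as long as a followed input has scope larger than $n/2$. The walk stops at a gate $u$ with $|V_u|>n/2\ge1$, so $u$ is internal. A followed arc out of $u$ gives the required triple.

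For a symbol $g/h$ with scope of size $n\ge2$, take the triples (2) with $|V_u\setminus V_h|>n/2\ge|V_{u'}\setminus V_h|$. Every path from $g$ to $h$ has such an arc, so these triples cover $[g/h]$. Only the side $u''$ can have a scope larger than $n/2$. If it does, replace it by each of its own rules. Each resulting rule is determined by at most two arcs. ∎

## 4 Computing Succinct Explanations

Fix integers $2\le b\le k\le m$. Suppose that an unknown nonempty set $X^*$ of at most $k$ features blocks the output.

A *trace* is a nonempty set obtained by intersecting $X^*$ with zero or more scopes of symbols. There are at most $\rho$ traces, where $\rho=2^k$ in general and $\rho=k^2$ for an ordered XpC. Put
$$D=\Big\lfloor\frac{2\log k}{\log b}\Big\rfloor+1,\qquad \lambda=(4\rho)^D\lceil\log N\rceil^2,\qquad \delta_j=(4\rho)^{-j},$$
$$L=\Big\lceil 4b\log k+\frac{8b\log m}{\log\lambda}\Big\rceil+1,\qquad \eta=\frac1{8b}.$$
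Since $D\ge3$ and $\rho\ge2k$, we have $\lambda\ge512k^3\log^2N$. In particular $\lambda\ge2^{12}$, $\eta\lambda\ge\sqrt\lambda$ and $D+L\le\lambda$. Also $\delta_j\ge1/\lambda$ for $j\le D$.

### 4.1 Tasks and Refinements

A *task* is a list of symbols with pairwise disjoint scopes. A set blocks a task if it blocks the family of one of its symbols.

A *weighting* is a map $\mu:\mathcal F\to(0,1]$ of total weight at most 1. It records where we currently expect the unknown solution to lie. A symbol $s$ is *light* if $\mu(V_s)\le1/\lambda$. For a light symbol $s$, define
$$\mu^s(i)=\begin{cases}(1-\eta+\eta\lambda)\,\mu(i)&\text{if } i\in V_s,\\ (1-\eta)\,\mu(i)&\text{otherwise.}\end{cases}$$
Its total weight is at most $1-\eta+\eta\lambda\mu(V_s)\le1$, so $\mu^s$ is again a weighting.

**Definition 2 (Refinement).** Given $\mu$, call a symbol *expandable* if it is not light and its scope has at least two features. A refinement of a task is obtained by replacing the leftmost expandable symbol by one of its rules, until no expandable symbol remains. Different sequences of rule choices count as different refinements.

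A refinement is itself a task. The next proposition is where decomposability is used.

**Proposition 3.** *Fix a weighting and a task.*

1. *A set blocks the task iff it blocks all its refinements.*
2. *There are at most $N^{2\lambda\log m}$ refinements. Each has at most $4\lambda\log m$ more symbols than the task.*
3. *The refinements not blocked by a given set $S$ can be counted and sampled uniformly in polynomial time.*

*Proof.* Item 1 follows from Proposition 2, since $\otimes$ distributes over union.

For item 2, arrange the replaced symbols in a forest. Scopes halve along its edges, so it has at most $\log m$ levels. The symbols of one level have disjoint scopes of weight above $1/\lambda$, so there are fewer than $\lambda$ of them. Hence there are at most $\lambda\log m$ replacements. Each has at most $N^2$ choices and adds at most four symbols.

For item 3, give a non-expandable symbol the count 0 if $S$ blocks it, and 1 otherwise. The count of an expandable symbol is the sum over its rules of the product of their counts. The count of the task is the product over its symbols. To sample, choose rules in proportion to their counts. ∎

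As usual, we ignore the negligible error of simulating these choices with fair coins.

For a list $\mathcal T$ of tasks, let $\pi(\mathcal T,\mu,S)$ be the following distribution. Choose uniformly an entry of $\mathcal T$ that $S$ does not block. Then choose uniformly one of its refinements that $S$ does not block.

### 4.2 The Algorithm

Algorithm 1 receives a list of tasks. Under the promise that some trace $Y$ blocks a $\delta_j$ fraction of them, it looks for a small set that blocks a $\delta_j/2$ fraction.

Consider a refinement that $Y$ blocks and the current solution does not. Then $Y$ blocks one of its light symbols $s$, using only $Z=Y\cap V_s$. There are two ways to exploit this.

- If $Z$ is a large part of $Y$, then $s$ reveals where much of $Y$ lies. Line 7 guesses $s$ and restarts with more weight on $V_s$. This costs time, but does not enlarge the solution.
- If $Z$ is a small part of $Y$, then the refinements form a simpler problem. Line 9 solves it and keeps the result. This enlarges the solution, but can only be nested $D$ times.

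The algorithm does not know which case holds, and so it tries both.

**Algorithm 1.** Blocking a fraction of a list of tasks.

```
procedure Block(T, μ, j, t)
 1  if j = D or t = L then return ∅
 2  S ← { i : μ(i) > 1/λ }
 3  repeat λ^4 times
 4      if S blocks at least a δ_j/2 fraction of T then return S
 5      U ← list of m·λ^5 independent samples from π(T, μ, S)
 6      for each light symbol s in the first λ^3 tasks of U do
 7          S' ← Block(T, μ^s, j, t+1)
 8          if S' blocks at least a δ_j/2 fraction of T then return S'
 9      S ← S ∪ Block(U, μ, j+1, t)
10  return ∅
```

The initial call has $j=t=0$ and $\mu\equiv1/m$. Its list contains one task, which consists of the output gate.

**Proposition 4.** *The initial call returns at most $\lambda^{5D}$ features and takes time $\lambda^{O(b\log k)}N^{O(b)}$. Line 5 is executed at most $\lambda^{11\lambda}$ times in total.*

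*Proof.* We show by induction over the recursion that a call with parameter $j$ returns at most $\lambda^{5(D-j)}$ features. A set returned in line 8 comes from a call with the same $j$. The set $S$ has size at most $\lambda+\lambda^4\lambda^{5(D-j-1)}\le\lambda^{5(D-j)}$.

Every task results from at most $D$ refinements, so it has at most $1+4D\lambda\log m\le\lambda^2$ symbols. A call therefore makes at most $\lambda^4(\lambda^5+1)\le\lambda^{10}$ direct calls. The recursion has depth at most $D+L\le\lambda$, which gives the bound for line 5. The time is $\lambda^{O(D+L)}N^{O(1)}$, and $\lambda^{D+L}=\lambda^{O(b\log k)}m^{8b}$. ∎

### 4.3 Correctness

For traces $Z\subseteq Y$, let $E(Y,Z)$ be the event that a sample from $\pi(\mathcal T,\mu,S)$ contains a light symbol $s$ such that $Y\cap V_s=Z$ and $Z$ blocks $[s]$. Call the list $\mathcal U$ of line 5 *faithful* if:

- **(a)** for every $W\subseteq\mathcal F$, the fraction of $\mathcal U$ blocked by $W$ is within $1/(4\lambda)$ of the probability that $W$ blocks a sample;
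- **(b)** every event $E(Y,Z)$ of probability at least $1/\lambda$ occurs among the first $\lambda^3$ samples.

**Proposition 5.** *With probability at least $1/2$, all lists drawn in line 5 are faithful.*

*Proof.* Condition on the run so far. By Hoeffding's inequality, (a) fails with probability at most $2^{m+1}e^{-m\lambda^3/8}\le e^{-\lambda^2}$. Condition (b) fails with probability at most $\rho^2e^{-\lambda^2}\le\lambda e^{-\lambda^2}$. By Proposition 4, the total failure probability is at most $2\lambda^{11\lambda+1}e^{-\lambda^2}<1/2$. ∎

A single potential controls both kinds of recursive call. Let
$$\alpha=\frac{\log k}{\log m}\le1,\qquad \Psi_\mu(Y)=\sum_{i\in Y}\mu(i)^{-\alpha}.$$
The potential falls when $Y$ shrinks, and also when the features of $Y$ gain weight. Put
$$\theta=1-\lambda^{-\alpha/2},\qquad B_{j,t}=k^2\,b^{-j}\,e^{-t\theta/(2b)}.$$
A call $\mathsf{Block}(\mathcal T,\mu,j,t)$ is *promising* if some trace $Y$ blocks at least a $\delta_j$ fraction of $\mathcal T$ and satisfies $\Psi_\mu(Y)\le B_{j,t}$.

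**Proposition 6.** *If all lists are faithful, then every promising call returns a set that blocks at least a $\delta_j/2$ fraction of its tasks.*

*Proof.* We first check that a promising call passes line 1. Traces are nonempty and weights are at most 1, so $B_{j,t}\ge\Psi_\mu(Y)\ge1$. Since $b^D>k^2$, this gives $j<D$. Using $1/(1-e^{-x})\le1+1/x$, it also gives
$$t\le\frac{4b\ln k}{\theta}\le4b\ln k\,\Big(1+\frac2{\alpha\ln\lambda}\Big)=4b\ln k+\frac{8b\log m}{\log\lambda}<L.$$

We now use induction over the recursion. Sets returned in lines 4 and 8 have the required property. So suppose that a promising call, with trace $Y$, completes all $\lambda^4$ iterations. Consider any one of them.

In line 5, $S$ blocks less than a $\delta_j/2$ fraction of $\mathcal T$. Hence more than a $\delta_j/2$ fraction is blocked by $Y$ and not by $S$. By Proposition 3, $Y$ blocks a sample with probability at least $\delta_j/2$.

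In such a sample, some symbol $s$ is blocked by $Y\cap V_s$ and not by $S$. Thus $Y\cap V_s\not\subseteq S$, and in particular $Y\cap V_s$ is a trace. The symbol $s$ is light, since otherwise its scope would be a single feature placed in $S$ by line 2. There are at most $\rho$ traces, so some trace $Z\subseteq Y$ satisfies
$$\Pr[E(Y,Z)]\ge\frac{\delta_j}{2\rho}=2\delta_{j+1}.$$

*Case 1: $\Psi_\mu(Z)>B_{j,t}/b$.* By (b), line 6 considers a light symbol $s$ with $Y\cap V_s=Z$. Passing to $\mu^s$ multiplies every weight by at least $1-\eta$, and every weight in $Z$ by at least $(1-\eta)\sqrt\lambda$. Therefore
$$\Psi_{\mu^s}(Y)\le(1-\eta)^{-\alpha}\big(\Psi_\mu(Y)-\theta\,\Psi_\mu(Z)\big)\le e^{2\eta\alpha}\,B_{j,t}\,e^{-\theta/b}.$$
We have $\theta\ge1-2^{-\alpha}\ge\alpha/2$, so $2\eta\alpha\le\theta/(2b)$. It follows that $\Psi_{\mu^s}(Y)\le B_{j,t+1}$. The call in line 7 is thus promising, and by induction line 8 returns. This contradicts our supposition.

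*Case 2: $\Psi_\mu(Z)\le B_{j,t}/b=B_{j+1,t}$.* By (a), $Z$ blocks at least a $\delta_{j+1}$ fraction of $\mathcal U$, so the call in line 9 is promising. By induction, its result blocks at least a $\delta_{j+1}/2$ fraction of $\mathcal U$. By (a) again, that result blocks a fresh sample with probability at least $1/(4\lambda)$.

So every iteration is in Case 2. Let $n_\tau$ be the number of refinements of a task $\tau$ that $S$ does not block. Let $\Phi$ be the average of $\ln(1+n_\tau)$ over $\mathcal T$. Proposition 3 gives $0\le\Phi\le\lambda^2$.

If $n_\tau\ge1$ and line 9 blocks a fraction $\varphi_\tau$ of these refinements, then $\ln(1+n_\tau)$ falls by at least $\varphi_\tau n_\tau/(1+n_\tau)\ge\varphi_\tau/2$. At least half of the tasks have $n_\tau\ge1$, and the average of $\varphi_\tau$ over them is at least $1/(4\lambda)$. So each iteration lowers $\Phi$ by at least $1/(16\lambda)$. This can happen at most $16\lambda^3<\lambda^4$ times, a contradiction. ∎

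We can now state the main algorithmic result.

**Proposition 7.** *For decomposable predictions there are randomized algorithms that always return an AXp, and that meet the following bounds with probability at least $1/2$.*

1. *In time $N^{O(1)}$, the size is at most $2^{O(k\log^2k)}(\log N)^{O(\log k)}$, where $k=\max(2,\mathrm{opt})$. For ordered DGs, it is at most $2^{O(\log^3k)}(\log N)^{O(\log k)}$.*
2. *Given $2\le b\le k\le m$ with $\mathrm{opt}\le k$, in time $f(k)N^{O(b)}$, the size is at most $f(k)(\log N)^{O(\log k/\log b)}$.*

*Here $f$ is computable, and all hidden constants are absolute.*

*Proof.* Let $X^*$ be a smallest AXp. It is nonempty because $\kappa$ is not constant. The initial call is promising with $Y=X^*$, since $\Psi_\mu(X^*)\le km^\alpha=k^2$.

By Propositions 5 and 6, with probability at least $1/2$ the result blocks half of a list with one task, and so it blocks the output. By Propositions 1 and 4, it is then a weak AXp of size at most
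$$\lambda^{5D}=\rho^{O(D^2)}(\log N)^{O(D)}.$$
If the result does not block the output, use $\mathcal F$ instead. In either case, delete redundant features one at a time to obtain an AXp.

Item 2 follows, because $(\log N)^a\le(2a)^aN$ gives $\lambda^{O(b\log k)}\le f(k)N$.

For item 1, take $b=2$ and run the algorithm for every $k$ with $\lambda^{5D}\le m$. Each run takes time $\lambda^{O(D)}N^{O(1)}=N^{O(1)}$. Return the smallest AXp found, or any AXp if there is no such $k$. If the correct $k$ is skipped, then every AXp meets its bound. ∎

The proof uses nothing about classifiers beyond Proposition 1. The same bounds therefore hold for finding a hitting set of any family given by an XpC.

## 5 Limits on Succinctness

Both lower bounds start from Subset Sum, with $n$ integers and target $\sigma$. For a constant $d$, split the integers into $d$ groups of nearly equal size. Let $A_i$ be the set of subset sums of group $i$, so that $|A_i|\le2^{\lceil n/d\rceil}$. A *solution* is a choice of $a_i\in A_i$ with $a_1+\dots+a_d=\sigma$. Throughout, $n$ is sufficiently large.

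### 5.1 From Networks to Decision Graphs

A *network* is an acyclic graph with a source and a sink, in which each edge is either plain or carries a feature. A set of features *cuts* the network if every source–sink path carries one of them. A network is *ordered* if the features increase along every such path.

**Proposition 8.** *Let $H$ be a network that has a source–sink path, and in which every such path carries a feature. For $w\ge1$, one can build a DG and an instance such that every cut is a weak AXp, and every weak AXp with fewer than $w$ features contains a cut. If $H$ is ordered, the DG can be taken to be an OBDD. Size and time are at most $(|H|w)^{c_0}$, for an absolute constant $c_0$.*

*Proof.* Discard everything that lies on no source–sink path. In both constructions the instance is $\mathbf 0$, and its prediction is 1.

*General networks.* Number the edges $1,\dots,q$, and give each feature of $H$ the domain $\{0,1,\dots,q,*\}$. At each node other than the sink, test a chain of fresh boolean *selectors*, $w$ for each outgoing edge. The first selector equal to 1 picks its edge. If there is none, predict 1. A plain edge is simply followed. If edge $j$ carries feature $i$, test $x_i$: the values $0$ and $j$ predict 1, and all other values follow the edge. The sink predicts 0. Restrict each literal to the values that can reach its test.

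Every path is consistent. If it stops at the test of edge $j$, give that feature the value $j$. Give all remaining features of $H$ the value $*$.

*Ordered networks.* All features are boolean. An *$i$-hop* is a pair of nodes joined by a path whose only feature is $i$. Directly after feature $i$, place $w$ selectors for each $i$-hop. The OBDD stores a current node, initially the source. It moves along an $i$-hop if $x_i=1$, the first of these selectors equal to 1 belongs to that hop, and the hop starts at the current node. Otherwise the node is unchanged. The prediction is 0 iff the final node is the sink.

In both cases, prediction 0 requires a source–sink path whose features are all nonzero. So every cut is a weak AXp. Conversely, suppose that $|X|<w$ and some source–sink path avoids $X$. Set its features to $*$, or to 1 in the ordered case. For each of its edges, or hops, set one selector outside $X$ to 1. This changes the prediction without changing $X$. ∎

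In the reductions below, a solution always yields a cut. So if the network has a source–sink path without features, the reduction can answer no at once. Fix an integer $c_1>4c_0/\gamma$.

### 5.2 Optimality for OBDDs

**Proposition 9.** *Assume rETH. There is a constant $C$ such that, for all integers $b\ge2$ and $r\ge1$, no bounded-error algorithm running in time $O(N^b)$ distinguishes OBDD instances with $\mathrm{opt}\le b^{Cr}$ from those with $\mathrm{opt}>(\log N)^r$.*

*Proof.* Let $\ell=3r$, $d=c_1b\ell$ and $h=\lceil\sqrt n\,\rceil$. A *letter* is a pair $(i,a)$ with $a\in A_i$. A *word* is a sequence of letters whose group indices do not decrease. The features are the words of length $\ell$, in lexicographic order.

A *context at stage $i$*, for $1\le i\le d+1$, is a tuple $\Gamma=(p,R_1,\dots,R_{i-1})$. Here $p$ is a prime, and each $R_j\subseteq\mathbb Z_p$ has fewer than $h$ elements. For such a context and a word $u$ with group indices at most $i$, define a network $H(u,\Gamma)$ as follows.

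1. If $|u|=\ell$, it is one edge that carries $u$.
2. If $|u|<\ell$ and $i=d+1$, it is a plain edge when $\sigma\bmod p\notin R_1+\dots+R_d$. Otherwise it has no edge.
3. In the remaining case, it has one parallel branch for each $R\subseteq\mathbb Z_p$ with $|R|<h$. The branch joins in series the networks $H(u(i,a),\Gamma)$, for all $a\in A_i$ with $a\bmod p\notin R$ in increasing order, followed by $H(u,(\Gamma,R))$.

Let $H$ join in parallel the networks $H(\epsilon,(p))$ for all primes $p\le n^{c_2}$. Here $\epsilon$ is the empty word, and the constant $c_2$ is chosen below. Always taking $R=\emptyset$ gives a source–sink path.

All features in $H(u,\Gamma)$ extend $u$. If $|u|<\ell$, their next letter has group index at least $i$. It follows that $H$ is ordered.

*Suppose that $a_1^*,\dots,a_d^*$ is a solution.* Let $X^*$ consist of the words of length $\ell$ over the letters $(i,a_i^*)$. For a suitable absolute constant $C$,
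$$|X^*|=\binom{d+\ell-1}{\ell}\le\big(e(c_1b+1)\big)^{3r}\le b^{Cr}.$$

We claim that $X^*$ cuts $H(u,\Gamma)$ whenever $u$ uses only these letters and $a_j^*\bmod p\in R_j$ for all $j<i$. In case 1 we have $u\in X^*$, and in case 2 there is no edge. In case 3, consider a branch $R$. If $a_i^*\bmod p\notin R$, then $H(u(i,a_i^*),\Gamma)$ lies on the branch and is cut by induction. Otherwise $H(u,(\Gamma,R))$ is cut by induction. Hence $X^*$ cuts $H$.

*Suppose that there is no solution.* Let $X$ have fewer than $h^\ell$ features. Let $A_i'$ consist of the values $a$ such that $(i,a)$ occurs in a word of $X$. There are at most $(\ell h^\ell)^d$ integers $a_1+\dots+a_d-\sigma$ with all $a_i\in A_i'$. Each is nonzero and has $O(n)$ prime factors. So if $c_2$ is large enough in terms of $d$ and $\ell$, some prime $p\le n^{c_2}$ divides none of them.

Fix this $p$. We claim that $X$ does not cut $H(u,\Gamma)$ whenever fewer than $h^{\ell-|u|}$ words of $X$ extend $u$, and each $R_j$ consists of residues of elements of $A_j'$. In case 1 we have $u\notin X$. In case 2 the plain edge is present, by the choice of $p$.

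In case 3, call $a\in A_i$ *frequent* if at least $h^{\ell-|u|-1}$ words of $X$ extend $u(i,a)$. There are fewer than $h$ frequent values, and they lie in $A_i'$. Let $R$ be their set of residues. The induction hypothesis then applies to every network on branch $R$, which proves the claim. Hence $X$ does not cut $H$.

*Size.* The definition nests at most $\ell+d$ times. Each step chooses one of at most $(p+1)^h=2^{o(n)}$ sets $R$, and at most $\ell$ steps also choose a value $a$. So $|H|\le2^{\ell n/d+o(n)}$.

Apply Proposition 8 with $w=h^\ell$. The size $N$ of the OBDD and the time to build it are at most $2^{2c_0\ell n/d}\le2^{\gamma n/(2b)}$. If there is a solution, then $\mathrm{opt}\le b^{Cr}$. Otherwise $\mathrm{opt}\ge h^\ell>n^r\ge(\log N)^r$. Distinguishing the two cases in time $O(N^b)$ would solve Subset Sum in time $O(2^{\gamma n})$. ∎

To compare the bounds, fix $k$ and $b$. Let $e(k,b)$ be the infimum of the exponents $a$ for which a randomized algorithm running in time $O(N^b)$ finds an AXp of size $O((\log N)^a)$ whenever $\mathrm{opt}\le k$. Proposition 9 gives $e(k,b)\ge\lfloor\log k/(C\log b)\rfloor$. Proposition 7, with $b$ divided by a constant, gives the matching upper bound. So under rETH, for all $b$ above an absolute constant and all $k\ge b^C$,
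$$e(k,b)=\Theta\Big(\frac{\log k}{\log b}\Big).$$
This holds for OBDDs, for all decomposable predictions, and for every class in between.

### 5.3 Repeated Tests

General DGs admit no polylogarithmic guarantee. The network used here adapts the hashing construction of Marx (2013), as sharpened by Guruswami et al. (2026).

**Proposition 10.** *Assume rETH. For every integer $b\ge2$ there is $\varepsilon>0$ such that no bounded-error algorithm running in time $O(N^b)$ distinguishes DG instances with $\mathrm{opt}\le c_1b$ from those with $\mathrm{opt}\ge N^\varepsilon$.*

*Proof.* Let $d=c_1b$, $\varepsilon=1/(2d^3)$ and $w=\lceil2^{\varepsilon n}\rceil$. The features are the pairs $(i,a)$ with $a\in A_i$.

The network has one parallel branch for each prime $p\le2^{n/d^2}$. This branch joins in series one block for each $(z_1,\dots,z_d)\in\mathbb Z_p^d$ with sum $\sigma\bmod p$. The block has $d$ parallel paths. Path $i$ carries all features $(i,a)$ with $a\equiv z_i\pmod p$, and is a plain edge if there are none.

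The $d$ features of a solution cut, for each $p$, the block of their residues.

Now suppose that there is no solution and $|X|<w$. Only $O(nw^d)=O(n2^{n/(2d^2)})$ primes divide an integer $a_1+\dots+a_d-\sigma$ with all $(i,a_i)\in X$. So some prime $p\le2^{n/d^2}$ divides none. On its branch, every block has a path that avoids $X$.

We have $|H|w\le2^{3n/d}$. Proposition 8 thus gives a DG with $N^b\le2^{3\gamma n/4}$. It has $\mathrm{opt}\le d$ if there is a solution, and $\mathrm{opt}\ge w\ge N^\varepsilon$ otherwise. ∎

## 6 Related Work

The starting point of this paper is the work of Huang et al. (2021), which does not consider smallest explanations. Their exact computation is studied by Barceló et al. (2020), Darwiche and Ji (2022), and Ordyniak et al. (2024). The last of these gives a fixed-parameter algorithm in the width of an OBDD, whereas width is unrestricted here. Blanc et al. (2023) show that smallest explanations of general circuits are $\Sigma_2^{\mathrm P}$-hard to approximate within $m^{1-\varepsilon}$. They also make auxiliary features expensive to fix, as our selectors do. We are not aware of an earlier polynomial-time guarantee of the form $f(k)N^{o(1)}$, even for OBDDs.

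The closest results concern minimum-weight satisfying assignments of monotone circuits. Guruswami et al. (2026) give a fixed-parameter $O(2^k\log N)$-approximation at depth three. Building on Marx (2013), they show that depth four already forces a gap of $N^{\Omega(1/k)}$. Proposition 7 shows that polylogarithmic guarantees persist at every depth when the inputs of each disjunction have disjoint variables. Our averaging over traces is the averaging over subsets of the optimum used in their algorithm.

For explicit set systems, near-logarithmic parameterized hardness was proved by Guruswami and Ren (2026) and by Lin and Zheng (2026). With words of length one, the network of Proposition 9 gives a gap of that kind. Longer words multiply the gaps, while the size of the intended solution grows only as a binomial coefficient.

Algorithm 1 combines recursive greedy covering (Charikar et al. 1999) with iterative reweighting (Clarkson 1995; Brönnimann and Goodrich 1995). What it adds is that the weights decide how the circuit is cut into pieces, which removes the need for a variable order, and that the potential $\Psi$ bounds both recursions at once.

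## 7 Conclusions

The paper shows that a short explanation of a read-once decision graph can be approximated in polynomial time, up to a factor that is polylogarithmic for each fixed optimum. Under rETH, it determines the best exponent up to a constant factor, for every sufficiently large polynomial running time. By this measure OBDDs are harder to explain than trees, arbitrary DNNFs are no harder than OBDDs, and decision graphs with repeated tests are much harder than both.

The algorithm has large constants and has not been implemented. It remains open whether it can be derandomized, and whether the factor $2^{O(k\log^2k)}$ for unordered graphs can be made quasi-polynomial in $k$.

## References

Barceló, P.; Monet, M.; Pérez, J.; and Subercaseaux, B. 2020. Model interpretability through the lens of computational complexity. In *NeurIPS*.

Blanc, G.; Koch, C.; Lange, J.; Strassle, C.; and Tan, L.-Y. 2023. Certification with an NP oracle. In *ITCS*. arXiv:2211.02257.

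Brönnimann, H., and Goodrich, M. T. 1995. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14.

Charikar, M.; Chekuri, C.; Cheung, T.; Dai, Z.; Goel, A.; Guha, S.; and Li, M. 1999. Approximation algorithms for directed Steiner problems. *J. Algorithms* 33.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

Darwiche, A. 2001. Decomposable negation normal form. *J. ACM* 48.

Darwiche, A. 2011. SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*.

Darwiche, A., and Ji, C. 2022. On the computation of necessary and sufficient explanations. In *AAAI*. arXiv:2203.10451.

Guruswami, V.; Lin, B.; Ren, X.; and Zheng, X. 2026. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Guruswami, V., and Ren, X. 2026. Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685.

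Huang, X.; Izza, Y.; Ignatiev, A.; and Marques-Silva, J. 2021. On efficiently explaining graph-based classifiers. In *KR*.

Ignatiev, A.; Narodytska, N.; and Marques-Silva, J. 2019. Abduction-based explanations for machine learning models. In *AAAI*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

Lin, B., and Zheng, X. 2026. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.

Marx, D. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining decisions in ML models: A parameterized complexity analysis. In *KR*. arXiv:2407.15780.

Raz, R., and Yehudayoff, A. 2008. Balancing syntactically multilinear arithmetic circuits. *Comput. Complex.* 17.

Shih, A.; Choi, A.; and Darwiche, A. 2018. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*.

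Valiant, L. G.; Skyum, S.; Berkowitz, S.; and Rackoff, C. 1983. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12.
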